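# On the Limits of Spectral and Distance-Based Clustering under Generalized Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $g$-mixture model, the data follow a Gaussian mixture after unknown monotone transformations of the features. For spectral clustering of $n$ points in dimension $p$, Zhang, Wang, Zhou and Zou state an error bound of order $C_g^2(1+p/n)/R^2$, where $R$ is the latent separation and $C_g$ measures the distortion. We study how far this bound can be improved for two clusters, with $C_g$ at most a fixed $\Gamma\ge2$. Put $r^2=R^4/(R^2+p/n)$. If $\log p\lesssim n\le p$, $R^2\log^2p\lesssim p$, and $r$ is at least a power of $p$, the minimax risk among all procedures that see only the Gram matrix is of order $1/(r^2\log r)$. On the same hard instances, the signs of the features give an error exponentially small in $\min(r^2,n)$. If $R$ is large and $R^2\log R\lesssim p\le n$, the worst-case risk of the spectral algorithm itself is of order $\min\{1,R^{-2}(1/\log R+p/\log n)\}$. In this range the stated bound therefore improves by exactly one logarithm for fixed models as $n\to\infty$, but it does not hold uniformly over models.

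*Keywords:* $g$-mixture models, Minimax lower bounds, Rotation invariance, Spectral clustering

## 1 Introduction

Spectral clustering, $K$-means and their usual kernel variants use the observations only through their inner products. For isotropic Gaussian mixtures this costs nothing. When $p=O(n)$, spectral clustering attains the optimal error $\exp\{-(1+o(1))R^2/8\}$ at separation $R$ (Löffler et al., 2021; Zhang and Zhou, 2024). For two clusters in general dimension, the optimal exponent is of order $R^4/(R^2+p/n)$ (Giraud and Verzelen, 2019; Ndaoud, 2022).

Zhang et al. (2026a) analyze spectral clustering when each feature of a Gaussian mixture is distorted by an unknown increasing map. This model also underlies the CESME method (Zhang et al., 2026b). Their bound decays like $R^{-2}$, although the distortions leave the Bayes error exponentially small. The gap could come from the proof, from the algorithm, or from the use of inner products.

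Existing lower bounds do not distinguish these explanations. Jana et al. (2024) find minimax rates for heavy-tailed mixtures in bounded dimension, but their hard instances have a correspondingly large Bayes error. Perry et al. (2018) show that an entrywise transformation can lower the detection threshold of PCA under non-Gaussian noise. The closest results in spirit are lower bounds for all rotation-invariant learners (Ng, 2004; Warmuth et al., 2024; Ghosh et al., 2026). These concern supervised problems with sparse targets. In our main construction the signal has a rotation-invariant prior, and the loss comes from the transformations.

### 1.1 The $g$-mixture class and our contributions

Let $(X_i,z_i)$, $i=1,\dots,n$, be independent, with $\mathbb P(z_i=k)=\lambda_k$ and
$$g(X_i)\mid z_i=k\ \sim\ \mathcal N(\mu_k,\Sigma),\qquad k=1,\dots,K,$$
where $g$ applies a strictly increasing map $g_\ell$ to feature $\ell=1,\dots,p$. We keep the conditions of Zhang et al. (2026a):

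- $\lambda_k\ge c_\lambda$, and the spectrum of $\Sigma$ lies in $[c_\Sigma^{-1},c_\Sigma]$;
- each $g_\ell(X_{i\ell})$ has mean zero and variance one;
- $\max_\ell\mathbb E|X_{i\ell}|^{4+\delta}\le M_{4+\delta}$, for fixed $\delta,M_{4+\delta}>0$;
- each $h_\ell=g_\ell^{-1}$ is locally absolutely continuous.

With $W\sim\mathcal N(0,1)$, put $H_\ell(x)=\mathbb Eh_\ell(x+\Sigma_{\ell\ell}^{1/2}W)$ and
$$U^2=\max_{k,\ell}\mathbb E\,h_\ell'(\mu_{k\ell}+\Sigma_{\ell\ell}^{1/2}W)^2,\qquad L=\inf_{\ell,x}H_\ell'(x),\qquad C_g=U/L.$$
The infimum is over features whose latent means are not all equal, and over $x\in[\min_k\mu_{k\ell},\max_k\mu_{k\ell}]$. Let $R_{\min}=\min_{k\ne l}|\Sigma^{-1/2}(\mu_k-\mu_l)|$. We write $\mathcal G(R,\Gamma)$ for the class of these models with $R_{\min}\ge R$ and $C_g\le\Gamma$. The normalization gives $|\mu_{k\ell}|\le c_\lambda^{-1/2}$, so $R^2=O(p)$ whenever the class is nonempty.

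A *Gram procedure* is a possibly randomized clustering rule that depends on $X=(X_1,\dots,X_n)\in\mathbb R^{p\times n}$ only through $X^\top X$. Its computation is unrestricted.

Our first contribution is a polynomial lower bound for all Gram procedures, with an upper bound that matches it in a high-dimensional range (Theorem 2.1 and Corollary 2.2). Our second is the order of the worst-case risk of the algorithm of Zhang et al. (2026a) when $R^2\log R\lesssim p\le n$ (Theorem 2.3). We also show that a polynomial barrier remains in high dimension when standardized moments of any fixed order are bounded (Theorem 3.1). All lower bounds are for $K=2$.

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $P_V$ for the projection onto a subspace $V$. The standard normal density and distribution function are $\phi$ and $\Phi$. The loss $\mathcal L(\hat z)$ is the fraction of wrong labels, minimized over permutations of the labels. Set
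$$\rho=\frac R\Gamma,\qquad r^2=\frac{R^4}{R^2+p/n},\qquad r_\Gamma^2=\frac{\rho^4}{\rho^2+p/n},\qquad \Psi(x)=\frac1{x^2\log(e+x)}.$$
Throughout, $n\ge2$, $\Gamma\ge2$ and $c_\Sigma\ge2$. Positive constants $c,C,C_0$ depend only on $K,c_\lambda,c_\Sigma$ and the tuning parameter $\alpha$ below. In Theorem 3.1 they depend on $q$. The constant $C_0$ is always sufficiently large.

## 2 Clustering from the Gram matrix

### 2.1 Two procedures

**Algorithm 1 (Zhang et al., 2026a).** Fix $\alpha\in(0,1)$. Let $\hat U\hat D\hat V^\top$ be the rank-$K$ singular value decomposition of $X$, with largest singular value $\hat d_1$. Return a globally optimal $K$-means partition of the columns of $(\hat D^2+\alpha\hat d_1^2I)^{-1/2}\hat D\hat V^\top$.

The next procedure takes exponential time. Its purpose is to show that our lower bound is attained.

**Algorithm 2.** Let $n_1=\lfloor n/6\rfloor$. Split the sample into sets $I_1,I_2$ of size $2n_1$ and a remainder $I_3$. For $j=1,2$, build a rule $\psi_j$ from $I_j$ as follows.

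1. For every assignment of the first half of $I_j$ to $K$ groups, list the span $V$ of the group sums.
2. For each listed $V$, project the second half onto $V$. Call $K$ projected points $y_1,\dots,y_K$ *admissible* if $d=\min_{k\ne l}|y_k-y_l|>0$ and each closed ball of radius $d/8$ around a $y_k$ contains at least $c_\lambda n_1/4$ projected points.
3. Choose $V$ and an admissible tuple with the largest $d$, breaking ties by index. Set $\psi_j(x)=\arg\min_k|P_Vx-y_k|$. If there is no admissible tuple, use a constant rule.

Relabel $\psi_2$ to agree best with $\psi_1$ on $I_3$. Return $\psi_2$ on $I_1$ and $\psi_1$ elsewhere.

Both algorithms are Gram procedures. Locating centers by balls that contain a fixed share of the data is a familiar robust device; see Jana et al. (2024).

### 2.2 Cluster recovery

**Theorem 2.1.** *(i) Algorithm 2 satisfies*
$$\sup_{\mathcal G(R,\Gamma)}\mathbb E\mathcal L(\hat z)\le C\Psi(r_\Gamma)+Ce^{-cn}.$$
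*(ii) Let $K=2$, $r\ge1$, $n\ge C_0\log p$ and $p\ge C_0R^2\log^2(n+p)$. Every Gram procedure satisfies*
$$\sup_{\mathcal G(R,\Gamma)}\mathbb E\mathcal L(\hat z)\ge\frac{c\,p}{n+p}\min\Big\{1,\frac{\min(\Gamma^2,1+p/n)}{r^2\log(n+p)}\Big\}.$$

Comparing the two parts gives the following.

**Corollary 2.2.** *Fix $\Gamma\ge2$ and $\gamma>0$. Under the conditions of Theorem 2.1(ii), if $p\ge n$ and $r\ge p^\gamma$, then*
$$\inf_{\text{Gram procedures}}\ \sup_{\mathcal G(R,\Gamma)}\mathbb E\mathcal L(\hat z)\asymp\frac1{r^2\log r}=\frac1{R^2\log r}\Big(1+\frac p{nR^2}\Big),$$
*with constants that also depend on $\Gamma$ and $\gamma$.*

The quadratic dependence on $C_g$ is also necessary. When $n\Gamma^2\le p\le n\rho^2$, the lower and upper bounds of Theorem 2.1 are of order $\Gamma^2/(R^2\log p)$ and $\Gamma^2/(R^2\log\rho)$.

The hard transformation is the identity except in the far tails, where it is steep. Consider $p\asymp n$ and an observation with one feature of size $J\asymp R\sqrt p$. Rotate the whole sample by an angle of order $R/J$ in the plane spanned by that feature and the mean direction. This carries the observation to the other cluster, hardly changes the law of the rest, and preserves the Gram matrix. Producing such a value with probability $\varepsilon$ adds about $J^2\varepsilon\log(1/\varepsilon)$ to $C_g^2$. Hence a fraction $p\varepsilon\asymp1/(R^2\log p)$ of the observations can be made ambiguous. The matching logarithm in the upper bound comes from the Gaussian log-Sobolev inequality.

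Algorithm 1 behaves differently.

**Theorem 2.3.** *Let $\rho\ge C_0$, and let $\hat z$ be the output of Algorithm 1.*

*(i) For every $K$,*
$$\sup_{\mathcal G(R,\Gamma)}\mathbb E\mathcal L(\hat z)\le C\min\Big\{1,\frac1{\rho^2}\Big(\frac1{\log\rho}+\frac p{\log n}\Big)\Big\}.$$

*(ii) Let $K=2$, $\Gamma\le\sqrt R$ and $C_0R^2\log R\le p\le n$. Then the reverse inequality holds with $c$ in place of $C$. More precisely:*

- *(a) some model in $\mathcal G(R,\Gamma)$ has $\mathbb P\{\mathcal L(\hat z)\ge1/4\}\ge c\min\{1,p/(\rho^2\log n)\}$;*
- *(b) some model in $\mathcal G(R,\Gamma)$, not depending on $n$, has $\mathbb E\mathcal L(\hat z)\ge c/(\rho^2\log\rho)$ for all $n\ge e^p$.*

Theorem 2.1 of Zhang et al. (2026a) states that $\mathcal L(\hat z)\le16C_g^2c_\Sigma^2(n+p)/(nR_{\min}^2)$ with probability $1-O(1/n)$, once $R_{\min}/C_g$ exceeds a constant. For fixed models and $n\to\infty$, parts (i) and (b) show that this rate improves by exactly a factor $\log\rho$.

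Part (a) shows that their statement cannot hold with constants uniform over the class. Take $\Gamma=2$, $p=\lfloor\sqrt n\rfloor$ and $R=n^{1/5}$. Their bound is then $O(n^{-2/5})$, yet a quarter of the labels are wrong with probability bounded away from zero. The last step of their proof needs the squared operator norm of the noise matrix to be $O(U^2(n+p))$, which their conditions do not imply. Our example is compatible with a reading in which the constant in $O(1/n)$ depends on the model. It uses the known effect that one large entry can capture a singular vector (Auffinger et al., 2009).

## 3 Further implications and extensions

### 3.1 Standardized moments

Rescaling the data meets any bound $M_{4+\delta}$ without changing $C_g$ or $R_{\min}$, and the examples above use this freedom. A polynomial barrier remains when the moments are tied to the variance. It holds for a single model known to the statistician, and it persists when $R$ is fixed and $n=p\to\infty$.

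**Theorem 3.1.** *Let $q\ge4$, $R\ge C_0$ and $p\ge R^9$. There is a two-cluster $g$-mixture with $R_{\min}\ge R$, $C_g\le2$, $\operatorname{Var}(X_{i\ell}\mid z_i)\ge1$ and $\mathbb E|X_{i\ell}|^q\le C$ for every $\ell$, such that every Gram procedure satisfies*
$$\mathbb E\mathcal L(\hat z)\ge c\,R^{2-2q}(\log R)^{1-q/2}\qquad\text{for all } n\le pR^{2q-8}.$$

### 3.2 Kernels, refinement and coordinate-wise preprocessing

Theorems 2.1(ii) and 3.1 cover spectral clustering with any radial or inner-product kernel and any normalization of the embedding. They continue to apply if the data are centered or the result is refined by Lloyd's iterations. They do not cover methods that transform individual features, and the simplest such transformation removes the barrier on our examples.

**Proposition 3.2.** *In every model used for the lower bounds above, Algorithm 2 applied to the matrix $(\operatorname{sign}X_{i\ell})$ satisfies $\mathbb E\mathcal L(\hat z)\le Ce^{-cr^2}+Ce^{-cn}$.*

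| Procedures | Main restriction | Risk | Result |
|---|---|---|---|
| Best Gram procedure | $p\ge n$, $r\ge p^\gamma$ | $\asymp1/(r^2\log r)$ | Cor. 2.2 |
| Algorithm 1 | $R^2\log R\lesssim p\le n$ | $\asymp\min\{1,R^{-2}(1/\log R+p/\log n)\}$ | Thm. 2.3 |
| All Gram procedures, standardized $q$th moments | $p\ge\max(n,R^9)$ | $\gtrsim R^{2-2q}(\log R)^{1-q/2}$ | Thm. 3.1 |
| Algorithm 2 on signs | the hard instances | $\lesssim e^{-cr^2}+e^{-cn}$ | Prop. 3.2 |

*Table 1: Rates for two clusters and fixed $\Gamma$. The cited results give the full conditions.*

## 4 Conclusions and discussions

In the high-dimensional ranges above, polynomial error under the $g$-mixture model is caused by reducing the data to inner products. Exponential accuracy there requires a step that uses the coordinates.

Several questions remain. The bounds of Theorem 2.1 need not match when $p\ll n$, or when $r$ grows more slowly than every power of $p$. We do not know whether the exponent in Theorem 3.1 is optimal, or whether the rate in Corollary 2.2 is attainable in polynomial time.

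## Appendix

### S.1 Proofs of main theorems

Write $\theta_k=\mathbb E[X_i\mid z_i=k]$, $\xi_i=X_i-\theta_{z_i}$, $\Delta=\min_{k\ne l}|\theta_k-\theta_l|$ and $\sigma^2=c_\Sigma U^2$. As in Lemma S.1 of Zhang et al. (2026a), the mean value theorem gives $\Delta\ge Lc_\Sigma^{-1/2}R$. Thus $\Delta/\sigma\ge\rho/c_\Sigma$. We use five lemmas, proved in Section S.3.

**Lemma S.1.** *Condition on the labels. Let $f=\sum_iB_i\xi_i$ for deterministic matrices $B_i$, and let $v^2\ge\sigma^2\sum_i\|B_i\|_F^2$. Then*
$$\mathbb E|f|^2\le v^2,\qquad\mathbb E|f|^2\log(e+|f|/v)\le Cv^2,\qquad\mathbb P(|f|\ge xv)\le C\Psi(x).$$

**Lemma S.2.** *Consider any mixture with weights at least $c_\lambda$ and class covariances at most $\sigma^2I$. Let $G(x)$ be the supremum of $\mathbb P(|P_V\xi_i|\ge x\sigma\mid z_i=k)$ over $k$ and $\dim V\le K$. Fix labels for $n_1$ observations, with at least $c_\lambda n_1/2$ in each class. Let $\eta_{kl}$ be the difference of the averages of $\xi_i$ over classes $k$ and $l$. Put*
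$$d_0=\frac{\Delta^2}{2\sigma(\Delta+\max_{k,l}|\eta_{kl}|)}$$
*if $|\langle\eta_{kl},\theta_k-\theta_l\rangle|\le|\theta_k-\theta_l|^2/2$ for all $k\ne l$, and $d_0=0$ otherwise. Then Algorithm 2 satisfies*
$$\mathbb E\mathcal L(\hat z)\le C\max\mathbb E\big[G(d_0/4)+1\{d_0<C\}\big]+Ce^{-cn},$$
*where the maximum is over the fixed labels.*

All our examples use one family of transformations. For $t\ge4$ and $J\ge1$, put $\Lambda=Jt$ and $\varepsilon=1-\Phi(t)$. Let $\kappa$ be the even continuous function that equals $1$ on $[0,t]$, is linear on $[t,t+1/t]$, and equals $1/\Lambda$ beyond. Define
$$h(y)=\int_0^y\frac{dx}{\kappa(x)}.$$
Then $h$ is odd, $1\le h'\le\Lambda$, and $h(y)=y$ for $|y|\le t$. Also $h(y)\ge J$ for $y\ge t+2/t$, and $|\kappa'(y)|\le t\,1\{|y|>t\}$.

A *kinked model* has uniform labels $z_i=\pm1$ and latent vectors $Y_i\sim\mathcal N(z_i\mu,I)$. Each feature is either *plain*, with $X_{i\ell}=Y_{i\ell}$ and $|\mu_\ell|\le1$, or *kinked*, with $X_{i\ell}=h(Y_{i\ell})$ and $|\mu_\ell|\le1/t$.

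**Lemma S.3.** *Let $Y$ be normal with mean in $[-1/t,1/t]$ and variance in $[1,1+t^{-2}]$. Its density at $\pm(t+x/t)$ is at most $Ct\varepsilon e^{-x/2}$ for $x\ge0$, and at least $ct\varepsilon$ for $0\le x\le4$. With $u^2=1+\Lambda^2\varepsilon$,*
$$\mathbb E(1+Y^2/t^2)1\{|Y|>t\}\le C\varepsilon,\qquad\mathbb E(1+Y^2/t^2)\{h(Y)^2+h'(Y)^2\}\le Cu^2,$$
$$\mathbb Eh'(Y)\le1+C\Lambda\varepsilon,\qquad\mathbb E|h(Y)|^q\le C_q(1+J^q\varepsilon).$$
*A kinked model is a $g$-mixture with $R_{\min}=2|\mu|$ and $C_g^2\le2+C\Lambda^2\varepsilon$. It meets all conditions of Section 1.1 after $X$ is multiplied by a constant that does not depend on $\mu$.*

This last rescaling affects neither Algorithm 1 nor the class of Gram procedures, so we omit it.

**Lemma S.4.** *Consider a kinked model, possibly with a prior on $\mu$; no bound on $\mu$ is needed. Index the observations by $0,\dots,N$, where $N=n-1$, and condition on $z_1=\dots=z_N=1$. If every randomized test of $z_0$ based on $X^\top X$ errs with probability at least $e_0$, every Gram procedure has average risk at least $e_0/2$.*

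**Lemma S.5.** *Let $Y\sim\mathcal N(0,\mathbf C)$ with $\mathbf C\succ0$. Let $F$ be continuously differentiable, with $|F|\le1$ and bounded gradient. Let $\mathbf v$ be a locally Lipschitz vector field such that $\mathbf v$ and $\nabla\mathbf v$ grow at most polynomially. Then*
$$(\mathbb E\,\mathbf v\cdot\nabla F)^2\le\mathbb E\,\mathbf v^\top\mathbf C^{-1}\mathbf v+\mathbb E\|\nabla\mathbf v\|_F^2.$$

In each construction we choose a large constant $A$, then a small constant $a$, and finally $C_0$. Unnamed constants inside the proofs do not depend on $A$ or $a$.

**Proof of Theorem 2.1(i).** Lemma S.1 gives class covariances at most $\sigma^2I$ and $G(x)\le C\Psi(x)$. It also gives $\mathbb P(d_0=0)\le C\Psi(\rho)\le C\Psi(r_\Gamma)$, and
$$\mathbb ET^2\log(e+T)\le C\qquad\text{for }T=\max_{k,l}|\eta_{kl}|\big/\big(\sigma\sqrt{p/n}\big).$$
If $d_0>0$, then $d_0\ge cr_\Gamma/(1+T)$ and $G(d_0/4)+1\{d_0<C\}\le C'\Psi(d_0)$. Since $\Psi(x/y)\le y^2(1+\log y)\Psi(x)$ for $y\ge1$, Lemma S.2 proves the claim. ∎

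**Proof of Theorem 2.1(ii).**

*Step 1: parameters.* Make every feature kinked. Put $D=\min(\Gamma^2,1+p/n)$ and
$$J^2=Ar^2(n+p),\qquad\varepsilon=\frac a{n+p}\min\Big\{1,\frac D{r^2\log(n+p)}\Big\},\qquad m^2=\frac{R^2}p.$$
It suffices to prove a risk bound of $cp\varepsilon$.

We have $(n+p)^{-3}\le\varepsilon\le(n+p)^{-1}$, so $\log(1/\varepsilon)\le t^2\le6\log(n+p)$. Hence $\Lambda^2\varepsilon\le6AaD$, and Lemma S.3 gives $C_g\le\Gamma$ for small $a$. For large $C_0$ we also have
$$nu^2\le2(n+p),\quad u^2\varepsilon\le2,\quad t^2\varepsilon\le1,\quad t^2\le N,\quad mt^2\le1/A.\tag{S.1}$$

Draw $\mu\sim\mathcal N(0,m^2I)$. The model lies in $\mathcal G(R,\Gamma)$ unless $\max_j|\mu_j|>1/t$ or $|\mu|<R/2$. Since $mt^2\le1/2$ and $p\ge4t^4$, this has probability at most
$$2pe^{-2t^2}+e^{-p/8}\le3p\varepsilon^2.$$
By Lemma S.4, it remains to show that every test of $z_0$ errs with probability at least $cp\varepsilon$.

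*Step 2: integrating out $\mu$.* Given $z_0$ and $z_1=\dots=z_N=1$, the features are independent. The vector $(Y_{ij})_{i\ge1}$ is $\mathcal N(0,S)$ with $S=I+m^2\mathbf 1\mathbf 1^\top$, and
$$Y_{0j}=z_0b_j+\zeta_j,\qquad b_j=\nu\sum_{i\ge1}Y_{ij},\qquad\nu=\frac{m^2}{1+Nm^2},$$
where $\zeta_j\sim\mathcal N(0,1+\nu)$ is independent of $(Y_{ij})_{i\ge1}$. Write $\mathbb E_\pm$ for expectation given $z_0=\pm1$. Let $\beta^2=\operatorname{Var}b_j=Nm^4/(1+Nm^2)$. For $i\ge1$ we have $\operatorname{Cov}(b_j,Y_{ij})=m^2$. Direct calculation and (S.1) give
$$N\nu^2\le\beta^2\le m^2,\qquad p\beta^2\le r^2,\qquad\mathbf 1^\top S^{-1}\mathbf 1=\beta^2/m^4\ge t^2/2.\tag{S.2}$$

Let $\omega$ be the tent function of height one on $[t+2/t,t+4/t]$. Let $F$ be a smooth compactly supported function of $X^\top X$ with $|F|\le1$. We claim that, for each $\ell$,
$$\big|\mathbb E_+[\omega(Y_{0\ell})F]-\mathbb E_-[\omega(Y_{0\ell})F]\big|\le C\varepsilon/\sqrt A.\tag{S.3}$$

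Fix $\ell$. Below, $j$ ranges over the features other than $\ell$. For $\tau\in[-1,1]$, let $\mathbb E_\tau$ refer to the law with $Y_{0j}=\tau b_j+\zeta_j$ and $Y_{0\ell}=\zeta_\ell$. Under this law $Y_{0\ell}$ is independent of all other entries.

The likelihood ratio of the law given $z_0=\pm1$ to the law at $\tau=\pm1$ is $\exp\{(\pm b_\ell Y_{0\ell}-b_\ell^2/2)/(1+\nu)\}$. For $Y_{0\ell}$ in the support of $\omega$, its conditional mean distance from one is at most $C\beta t$. Replacing $\mathbb E_\pm$ by $\mathbb E_{\tau=\pm1}$ in (S.3) therefore costs at most $C\varepsilon\beta t\le C\varepsilon/A$.

Under $\mathbb E_\tau$, for every $i\ge0$, the regression coefficient of $b_j$ on $Y_{ij}$ has absolute value at most $m^2\le2\beta/t$. Thus $\mathbb E_\tau[b_j^2\mid Y_{ij}]\le C\beta^2(1+Y_{ij}^2/t^2)$, and Lemma S.3 yields
$$\mathbb E_\tau b_j^21\{|Y_{ij}|>t\}\le C\beta^2\varepsilon,\qquad\mathbb E_\tau b_j^2\{X_{ij}^2+h'(Y_{ij})^2\}\le C\beta^2u^2.\tag{S.4}$$

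*Step 3: the rotation.* Write $\partial_{ij}=\partial/\partial Y_{ij}$, $\kappa_{ij}=\kappa(Y_{ij})$ and $\omega=\omega(Y_{0\ell})$. Then
$$\frac d{d\tau}\mathbb E_\tau[\omega F]=\mathbb E_\tau\Big[\omega\sum_jb_j\partial_{0j}F\Big].$$
Rotations in the plane of features $j$ and $\ell$ preserve $F$. Since $\kappa_{ij}\partial_{ij}=\partial/\partial X_{ij}$, this means
$$\sum_{i\ge0}(X_{i\ell}\kappa_{ij}\partial_{ij}-X_{ij}\kappa_{i\ell}\partial_{i\ell})F=0.$$
Put $\chi=\omega/h(Y_{0\ell})$ and $T_i=\sum_jb_jX_{ij}$. Multiplying the last identity by $\chi b_j$ and summing over $j$ gives $\omega\sum_jb_j\partial_{0j}F=\mathrm I+\mathrm{II}+\mathrm{III}$, where
$$\mathrm I=\omega\sum_jb_j(1-\kappa_{0j})\partial_{0j}F,\qquad\mathrm{II}=\chi\kappa_{0\ell}T_0\,\partial_{0\ell}F,$$
$$\mathrm{III}=\chi\sum_{i\ge1}\Big(T_i\kappa_{i\ell}\partial_{i\ell}-\sum_jb_jX_{i\ell}\kappa_{ij}\partial_{ij}\Big)F.$$
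The support of $\omega$ has probability at most $C\varepsilon$. On it, $\kappa_{0\ell}=1/\Lambda$, $\chi\le1/J$ and $|\chi'|\le2t/J$.

*Step 4: the three remainders.* For II, integrate by parts in $Y_{0\ell}$. Since $\mathbb E_\tau|T_0|\le Cp\beta u\le C\sqrt p\,ru$, we get
$$|\mathbb E_\tau\mathrm{II}|\le C\varepsilon J^{-2}\,\mathbb E_\tau|T_0|\le C\varepsilon/A.$$

For I and III, condition on $Y_{0\ell}$ and apply Lemma S.5 to the other entries. The block of $\mathbf C^{-1}$ for feature $\ell$ is $S^{-1}\preceq I$. The block for feature $j$ is at most $3I$, because its quadratic form at $(x_0,x)\in\mathbb R\times\mathbb R^N$ is $x^\top S^{-1}x+(x_0-\tau\nu\mathbf 1^\top x)^2/(1+\nu)$.

For I, the field is $v_{0j}=b_j(1-\kappa_{0j})$. By (S.2) and (S.4), the right side of Lemma S.5 is at most $Cp\varepsilon(\beta^2+N\nu^2+\beta^2t^2)\le C\beta^2t^2$. Hence $|\mathbb E_\tau\mathrm I|\le C\varepsilon/A$.

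For III, the field is $v_{ij}=-b_jX_{i\ell}\kappa_{ij}$ and $v_{i\ell}=T_i\kappa_{i\ell}$, for $i\ge1$. Each such $T_i$ is independent of feature $\ell$ and has variance at most $Cr^2u^2$. Gaussian integration by parts shows that its mean is $\bar T=(p-1)m^2\,\mathbb Eh'(Y_{ij})$. This is at most $Cpm^2$, because $\Lambda\varepsilon\le u\sqrt\varepsilon\le\sqrt2$. Consequently,
$$\bar T^2\,\mathbf 1^\top S^{-1}\mathbf 1\le Cpr^2,\qquad N\bar T^2t^2\varepsilon\le Cp^2\beta^2(1+Nm^2)t^2\varepsilon\le Cpr^2.\tag{S.5}$$
Write $v_{i\ell}=\bar T-\bar T(1-\kappa_{i\ell})+(T_i-\bar T)\kappa_{i\ell}$. Together with (S.5) and $\sum_{i,j}\mathbb Ev_{ij}^2\le CNr^2u^2$, this gives
$$\mathbb E\,\mathbf v^\top\mathbf C^{-1}\mathbf v\le Cr^2(p+Nu^2).$$
The nonzero derivatives, for $i,i'\ge1$, are
$$\partial_{i'j}v_{ij}=-X_{i\ell}\big(\nu\kappa_{ij}+1\{i=i'\}b_j\kappa'(Y_{ij})\big),\qquad\partial_{i\ell}v_{ij}=-b_jh'(Y_{i\ell})\kappa_{ij},$$
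$$\partial_{i'j}v_{i\ell}=\kappa_{i\ell}\big(\nu X_{ij}+1\{i=i'\}b_jh'(Y_{ij})\big),\qquad\partial_{i\ell}v_{i\ell}=T_i\kappa'(Y_{i\ell}).$$
The expected squares of the first three families sum to at most $CpN(N\nu^2+\beta^2)u^2\le CNr^2u^2$. Those of the fourth sum to at most $CNt^2\varepsilon(\bar T^2+r^2u^2)$. By (S.1) and (S.5), the right side of Lemma S.5 is therefore at most $Cr^2(n+p)=CJ^2/A$. Since $\mathbb E_\tau\chi\le C\varepsilon/J$, we obtain $|\mathbb E_\tau\mathrm{III}|\le C\varepsilon/\sqrt A$. Integrating over $\tau$ proves (S.3).

*Step 5: testing.* Smooth compactly supported functions determine the total variation of a finite signed measure. Thus (S.3) holds for every measurable function $F$ of $X^\top X$ with $|F|\le1$. Take $F$ to be the conditional mean of a $\pm1$-valued test, and let $\mathcal E$ be the event that the test errs.

Put $w=\sum_\ell\omega(Y_{0\ell})$. Under either label the $Y_{0\ell}$ are independent $\mathcal N(0,1+m^2)$ variables. Hence $\mathbb Ew\ge cp\varepsilon$ and $\mathbb Ew^2\le\mathbb Ew+(\mathbb Ew)^2\le Cp\varepsilon$. For large $A$,
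$$\mathbb E[w1_{\mathcal E}]=\tfrac12\mathbb Ew-\tfrac14(\mathbb E_+[wF]-\mathbb E_-[wF])\ge c'p\varepsilon.$$
The Cauchy–Schwarz inequality gives $\mathbb P(\mathcal E)\ge c''p\varepsilon$. ∎

**Proof of Theorem 2.3(i).** The deterministic part is the standard argument, as in Löffler et al. (2021). Up to a scalar, Algorithm 1 clusters the points $MX_i$, where
$$M=\sqrt\alpha\,\hat d_1(\hat D^2+\alpha\hat d_1^2I)^{-1/2}\hat U^\top.$$
The singular values of $M$ lie in $[\alpha_0,1]$, with $\alpha_0^2=\alpha/(1+\alpha)$. Let $E=(\xi_1,\dots,\xi_n)$. For a small constant $\eta$, let $\mathcal A$ be the event that each class has at least $c_\lambda n/2$ members and $\|E\|\le\eta\sqrt n\Delta$.

Since $X-E$ has rank at most $K$, we have $\|(I-\hat U\hat U^\top)(X-E)\|\le2\|E\|$. On $\mathcal A$, each $\theta_k$ is thus within $C\eta\Delta$ of the range of $\hat U$. The points $M\theta_k$ are then at least $\alpha_0\Delta/2$ apart.

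The optimal $K$-means cost is at most $\|ME\|_F^2\le K\|E\|^2$. So the fitted centers satisfy $\sum_i|\hat c_{\hat z_i}-M\theta_{z_i}|^2\le4K\|E\|^2$. For small $\eta$ they can be relabeled so that
$$|\hat c_k-M\theta_k|\le\alpha_0\Delta/32\quad\text{for every }k.\tag{S.6}$$
A misassigned point has $|M\xi_i|\ge\alpha_0\Delta/8$. There are at most $C\eta^2n\le n/2$ such points, and each has $|\langle v,\xi_i\rangle|\ge c\Delta$ for some column $v$ of $\hat U$.

Bound the indicator of $\{|x|\ge c\Delta\}$ by a $C/\Delta$-Lipschitz function with values in $[0,1]$ that vanishes for $|x|\le c\Delta/2$. Symmetrization, contraction and Lemma S.1 give
$$\mathbb E[\mathcal L1_{\mathcal A}]\le K\,\mathbb E\sup_{|v|=1}\frac1n\sum_i1\{|\langle v,\xi_i\rangle|\ge c\Delta\}\le C\Psi(\rho)+\frac C\rho\sqrt{\frac pn}.$$

To control $\|E\|$, split $\sum_i\xi_i\xi_i^\top$ according to whether $|\xi_i|\le\sigma\sqrt p\,n^{1/4}$. By Lemma S.1, the large terms have expected total norm at most $Cnp\sigma^2/\log n$. The sum of the small terms has mean of norm at most $n\sigma^2$. A second-moment bound shows that its expected Frobenius distance from that mean is at most $p\sigma^2n^{3/4}$. Thus $\mathbb E(\|E\|^2-n\sigma^2)_+\le Cnp\sigma^2/\log n$, and for $\rho\ge C_0$,
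$$\mathbb P(\mathcal A^c)\le\frac{Cp}{\rho^2\log n}+Ce^{-cn}.\tag{S.7}$$
Since $p/\rho^2\ge c$, both $e^{-cn}$ and $\rho^{-1}\sqrt{p/n}$ are at most $Cp/(\rho^2\log n)$. ∎

**Proof of Theorem 2.3(ii).** If $n<e^p$, then $p/\log n\ge1/\log\rho$. So (a) and (b) together give the reverse inequality.

*(a)* Use $\lceil R^2/4\rceil\le p/2$ plain features with $\mu_\ell=1$. Make the others kinked with $\mu_\ell=0$, and take
$$J^2=AnR^2,\qquad\varepsilon=\frac a{np}\min\Big\{1,\frac p{\rho^2\log n}\Big\}.$$
Then $t^2\le6\log n$ and $\Lambda^2\varepsilon\le6Aa\Gamma^2$, so the model lies in $\mathcal G(R,\Gamma)$.

With probability at least $cnp\varepsilon$, exactly one kinked entry has $|Y_{i\ell}|>t$, and that entry has $|Y_{i\ell}|\ge t+2/t$. Except with probability $Ce^{-cn}$, both classes have at least $n/3$ members and the latent matrix satisfies $\|Y\|\le B:=2\sqrt nR$. Since $np\varepsilon\ge a/\log n$, all these events hold together with probability at least $c'np\varepsilon$.

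On their intersection $X-Y$ has rank one, so $|(I-\hat U\hat U^\top)X_i|\le B$. Therefore $|MX_i|\ge\alpha_0(J-B)$, whereas $|MX_{i'}|\le B$ for $i'\ne i$. The partition that isolates $i$ costs at most $\|MY\|_F^2\le2B^2$. Any other partition costs at least $\{\alpha_0(J-B)-B\}^2/2$, which is larger because $J=\sqrt AB/2$. Algorithm 1 thus isolates one point, and its loss is at least $1/3-1/n\ge1/4$.

*(b)* Take
$$\varepsilon=\frac{a\Gamma^2}{R^4\log^2R},\qquad s=\lceil R^2t^2/4\rceil,\qquad J^2=AR^2s.$$
Then $\log R\le t^2\le10\log R$, $s\le p$ and $\Lambda^2\varepsilon\le30Aa\Gamma^2$. Make the first $s$ features kinked with $\mu_\ell=1/t$, and the rest plain with $\mu_\ell=0$. The model lies in $\mathcal G(R,\Gamma)$, with $|\mu|\le R$ and $s\varepsilon\asymp a/(\rho^2\log\rho)$. Its observed means are $\pm\theta$, where $\theta$ is a positive multiple of $\mu$.

For $n\ge e^p$, (S.7) gives $\mathbb P(\mathcal A)\ge3/4$. On $\mathcal A$ the two output clusters are separated by a hyperplane with unit normal $v\propto M^\top(\hat c_+-\hat c_-)$. By (S.6), $\langle v,\theta\rangle\ge c_1|\theta|$ for a constant $c_1>0$, that is, $\sum_{\ell\le s}v_\ell\ge c_1\sqrt s$. By Cauchy–Schwarz, at least $c_1^2s/4$ indices $\ell\le s$ have $v_\ell\ge c_1/(2\sqrt s)$.

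Fix any unit vector $v$ with this property, and a new observation with $z=-1$. For each such index $\ell$, consider the event that $Y_\ell\ge t+2/t$, no other kinked entry exceeds $t$ in absolute value, and $\sum_{j\ne\ell}v_jY_j\ge-2R$. These events are disjoint, and each has probability at least $c\varepsilon$. On each of them,
$$\langle v,X\rangle\ge(c_1\sqrt A/2-2)R>0.$$
By the symmetry between the classes, $\mathbb P\{z(\langle v,X\rangle-b)<0\}\ge cs\varepsilon$ for every offset $b$.

These error sets belong to a class of VC dimension at most $p+1$. The expected uniform deviation of their empirical frequencies is therefore at most $C\sqrt{p/n}$ (Vershynin, 2018, Section 8.3). On $\mathcal A$ at most half the points are misassigned under the labeling in (S.6), so this labeling attains the minimum in $\mathcal L$. Hence $\mathbb E\mathcal L\ge cs\varepsilon-C\sqrt{p/n}$. The second term is negligible because $n\ge e^p$ and $p\ge R^2$. ∎

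### S.2 Proofs of the extensions

**Proof of Theorem 3.1.** Take $J=AR^2\sqrt{\log R}$, $\varepsilon=aJ^{-q}$ and $s=\lceil R^2t^2/4\rceil$. Then $\log R\le t^2\le6q\log R$, and $s/t\le J/4$ for large $A$. Use $s$ kinked features with $\mu_\ell=1/t$, and $d=p-s\ge p/2$ plain features with $\mu_\ell=0$. Lemma S.3 and $h'\ge1$ give the stated properties of the model. Since $s\varepsilon$ has the order of the claimed bound, it suffices to apply Lemma S.4 with $e_0=cs\varepsilon$.

*Step 1: moving observation $0$ orthogonally to the mean.* Write $X_i=(Z_i,W_i)\in\mathbb R^s\times\mathbb R^d$. Let $F$ be as in (S.3), and put $\bar F(x)=\mathbb E[F\mid Z_0=x]$. This function does not depend on $z_0$.

Fix a unit vector $v\in\mathbb R^s$ with $v\perp\mathbf 1$. Rotation in the plane of $v$ and the $j$th plain feature gives
$$\sum_{i\ge0}\big(W_{ij}\,v\cdot\nabla_{Z_i}-\langle v,Z_i\rangle\partial_{W_{ij}}\big)F=0.$$
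Multiply by $W_{0j}/|W_0|^2$, sum over $j$, and integrate by parts given $Z_0=x$. This yields
$$v\cdot\nabla\bar F(x)=\mathbb E\Big[F\Big\{\sum_{i\ge1}\frac{\langle W_0,W_i\rangle}{|W_0|^2}\langle v,Z_i-\varsigma(Z_i)\rangle+\langle v,x\rangle\Big(1-\frac{d-2}{|W_0|^2}\Big)\Big\}\,\Big|\,Z_0=x\Big].$$
Here $\varsigma$, applied entrywise, is minus the logarithmic derivative of the density of a kinked entry with label $+1$.

That density at $h(y)$ is $\phi(y-1/t)\kappa(y)$, so $\varsigma(h(y))=\kappa(y)(y-1/t)-\kappa'(y)$. Thus $h(y)-\varsigma(h(y))$ is constant for $|y|\le t$, and by Lemma S.3 its variance is at most $CJ^2\varepsilon$. Since $v\perp\mathbf 1$, it follows that $\mathbb E\langle v,Z_i-\varsigma(Z_i)\rangle^2\le CJ^2\varepsilon$. The summands over $i$ are uncorrelated. Moreover $\mathbb E|W_0|^{-2}=1/(d-2)$ and $\mathbb E\{1-(d-2)/|W_0|^2\}^2=2/(d-4)$. Hence
$$|v\cdot\nabla\bar F(x)|\le C\big(J\sqrt{n\varepsilon}+|x|\big)/\sqrt p.$$

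Suppose $|x|,|x'|\le5J$ and $\mathbf 1^\top x=\mathbf 1^\top x'$. Integrating along the segment between them gives
$$|\bar F(x)-\bar F(x')|\le C\sqrt{n\varepsilon J^4/p}+CJ^2/\sqrt p\le\tfrac12,\tag{S.8}$$
because $n\varepsilon J^4/p\le a$ and $p\ge R^9$. As before, (S.8) extends to measurable $F$ with $|F|\le1$.

*Step 2: overlap of the sums.* For $\ell\le s$, consider the event that $Y_{0\ell}\in[t+1/t,t+3/t]$, while the other kinked entries of $Y_0$ lie in $[-t,t]$, have sum at most $J/2$ in absolute value, and have norm at most $J$. Under either label, the conditions on the other entries hold with probability at least $1/2$. These events are disjoint, and $|Z_0|\le5J$ on each.

Put $x_*=h(t+1/t)$. By Lemma S.3, $X_{0\ell}$ has density at least $c\varepsilon/J$ on $[x_*,x_*+2J]$. So under either label, the law of $\mathbf 1^\top Z_0$ restricted to $\{|Z_0|\le5J\}$ has density at least $cs\varepsilon/J$ on $[x_*+J/2,x_*+3J/2]$.

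We can therefore couple the two laws of $Z_0$ so that, with probability at least $cs\varepsilon$, both vectors have norm at most $5J$ and their sums agree. By (S.8), on this event the two conditional error probabilities of any test add up to at least $3/4$. ∎

**Proof of Proposition 3.2.** In a kinked model, $\operatorname{sign}X_{i\ell}=\operatorname{sign}Y_{i\ell}$. Given the label, these signs are independent with means $\pm\{2\Phi(\mu_\ell)-1\}$. Since $|\mu_\ell|\le1$, Lemma S.2 applies with $\sigma=1$ and $\Delta\ge cR$.

Hoeffding's inequality gives $G(x)\le Ce^{-cx^2}$ and $\mathbb P(d_0=0)\le Ce^{-cR^2}$. Bernstein's inequality gives $|\eta_{12}|^2\le Cp/n$ except with probability $Ce^{-p}$. Outside these two exceptional events, $d_0\ge cr$. The claim follows because $r^2\le R^2\le4p$. ∎

### S.3 Proofs of technical lemmas

**Proof of Lemma S.1.** Write $g(X_i)=\mu_{z_i}+\Sigma^{1/2}W_i$ with standard Gaussian $W_i$. As a function of the $W_i$,
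$$\mathbb E\|\nabla f\|_F^2\le c_\Sigma\sum_{i,\ell}|B_ie_\ell|^2\,\mathbb Eh_\ell'(g_\ell(X_{i\ell}))^2\le v^2.$$
The Gaussian Poincaré inequality gives the first claim. The log-Sobolev inequality (Gross, 1975) states that $\mathbb Ew^2\log w^2\le\mathbb Ew^2\log\mathbb Ew^2+2\mathbb E|\nabla w|^2$ for $w$ in the Gaussian Sobolev space. Taking $w=e+|f|/v$ gives the second claim, and Markov's inequality gives the third. ∎

**Proof of Lemma S.2.** We may assume that $n$ is large. Except with probability $Ce^{-cn}$, each class fills at least a fraction $c_\lambda/2$ of $I_3$ and of each half of $I_1$ and $I_2$.

Consider one training set. Call a point in its second half *good for $V$* if $|P_V\xi_i|\le B\sigma$. By Chebyshev's inequality and a union bound, the probability that some listed $V$ has at least $c_\lambda n_1/4$ points that are not good is at most
$$K^{n_1}2^{n_1}(K/B^2)^{c_\lambda n_1/4}\le e^{-n_1},$$
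for a large constant $B$. Exclude this event.

The true assignment gives a subspace $V_*$ containing each $\theta_k-\theta_l+\eta_{kl}$. Projecting onto that vector shows that $|P_{V_*}(\theta_k-\theta_l)|\ge d_0\sigma$. Suppose $d_0\ge18B$. One good point from each class then forms an admissible tuple for $V_*$. Consequently the selected tuple has $d\ge8d_0\sigma/9\ge16B\sigma$.

Each ball of the selected tuple contains a good point. So $y_k$ is within $d/8+B\sigma\le3d/16$ of some $P_V\theta_{\pi(k)}$, and $\pi$ must be a permutation. A new point of class $\pi(k)$ with $|P_V\xi|<d_0\sigma/4$ is within $3d/16+9d/32<d/2$ of $y_k$. Thus, up to relabeling, the rule has conditional error at most $G(d_0/4)$ outside its training set.

Let $ne_j$ be the number of errors of the relabeled $\psi_j$ outside $I_j$. If $e_1+e_2<c_\lambda/12$, the correct alignment has fewer than $c_\lambda n/12$ disagreements on $I_3$, and every other alignment has more. Then $\mathcal L\le e_1+e_2$. In either case $\mathcal L\le12(e_1+e_2)/c_\lambda$, and taking expectations finishes the proof. ∎

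**Proof of Lemma S.3.** For $x\ge0$,
$$\frac{\{t+(x-1)/t\}^2}{1+t^{-2}}\ge t^2-3+x.$$
Also $(t+5/t)^2\le t^2+12$. Together with $\phi(t)\asymp t\varepsilon$, these inequalities give the density bounds. The moment bounds follow by integration, using $h'\le\Lambda$ and $|h(y)|\le|y|+\Lambda(|y|-t)_+$.

Dividing $Y_{i\ell}$ by $(1+\mu_\ell^2)^{1/2}\in[1,\sqrt2]$ gives the required normalization, with $\Sigma$ diagonal and its spectrum in $[1/2,1]$. It leaves $R_{\min}=2|\mu|$, and gives $L\ge1$ and $U^2\le2+C\Lambda^2\varepsilon$. Finally $|X_{i\ell}|\le\Lambda|Y_{i\ell}|$, so one rescaling of $X$ meets the moment bound for every permitted $\mu$. It multiplies $U$ and $L$ by the same factor. ∎

**Proof of Lemma S.4.** If $k=n\mathcal L(\hat z)$, the fraction of ordered pairs $i\ne j$ with $\hat z_i\hat z_j\ne z_iz_j$ is $2k(n-k)/\{n(n-1)\}\le2\mathcal L(\hat z)$. The statistic $\hat z_i\hat z_jz_j$ is a test of $z_i$ based on the Gram matrix and the other labels. Since $h$ is odd, multiplying each other observation by its label reduces to the case where those labels equal one. This changes the Gram matrix only by known signs. Each pair is therefore wrong with probability at least $e_0$. ∎

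**Proof of Lemma S.5.** Integration by parts gives $\mathbb E\,\mathbf v\cdot\nabla F=\mathbb E[F\,\delta(\mathbf v)]$, where $\delta(\mathbf v)=\mathbf v^\top\mathbf C^{-1}Y-\operatorname{div}\mathbf v$. After a linear change of variables, the Gaussian divergence identity (Nualart, 2006, Proposition 1.3.1) reads
$$\mathbb E\,\delta(\mathbf v)^2=\mathbb E\,\mathbf v^\top\mathbf C^{-1}\mathbf v+\mathbb E\operatorname{tr}\{(\nabla\mathbf v)^2\}.$$
The trace is at most $\|\nabla\mathbf v\|_F^2$, and Cauchy–Schwarz completes the proof. ∎
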